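# Rank and the Topology of Equilibria in Bimatrix Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bimatrix game $(A,B)$ has rank $r$ if $A+B$ has rank $r$. Adsul, Garg, Mehta, Sohoni and von Stengel showed that the equilibria of a rank-1 game lie along a chain of convex sets. We determine what remains of this structure at each higher rank.

1. Up to homotopy, the equilibrium sets of games of rank at most $r$ are exactly the nonempty compact polyhedra in $\mathbb R^r$. For $r\ge2$, the components can be given any integer indices that sum to one.
2. The same homotopy types, and no others, occur for the sets of $\varepsilon$-equilibria (total regret at most $\varepsilon$, for some $\varepsilon>0$) of nondegenerate games of rank at most $r$.
3. Whether an equilibrium component is simply connected is decidable up to rank 3 and undecidable from rank 4 on.
4. The local homotopy types of equilibrium sets are also classified for each rank. It follows that some planar polyhedra are not homeomorphic to an equilibrium component of any bimatrix game.
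5. Stability under the perturbations that preserve $A+B$ is equivalent to stability under all payoff perturbations at rank 1, and is strictly weaker at rank 2.

## 1. Introduction

The Nash equilibria of a zero-sum game form a convex set. Those of a general bimatrix game form finitely many connected components, which need not be convex or even contractible. These components and their indices are the basic objects of the theory of strategic stability (Kohlberg and Mertens, 1986).

Kannan and Theobald (2010) measure how far a game $(A,B)$ is from being zero-sum by the rank of $A+B$. Adsul, Garg, Mehta, Sohoni and von Stengel (2021), cited below as AGMSS, trade one unit of rank for one real parameter. At rank 1 this gives a polynomial-time algorithm and a complete description of the equilibrium set. They show by example that their algorithm fails at rank 2. In terms of computational complexity the hierarchy soon collapses, because rank 3 is already PPAD-hard (Mehta, 2018).

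We show that topologically it never collapses, and we identify each level. The least rank at which a homotopy type occurs as an equilibrium set equals the least dimension of a Euclidean space that contains a polyhedron of that type. The restriction comes from the rank reduction of AGMSS. A matching construction shows that rank imposes no other restriction on the homotopy type, and for $r\ge2$ none on the indices. We also determine when the stability concept that AGMSS derive from their rank-preserving structure theorem differs from the usual one.

Universality theorems are known for games with more than two players. Datta (2003) represents every real algebraic variety by the completely mixed equilibria of a three-player game. Balkenborg and Vermeulen (2014, 2019) obtain every nonempty compact semialgebraic set, up to homeomorphism, as an equilibrium set when the number of players is unrestricted. For two players, Kohlberg and Mertens (1986) give a game whose equilibria form a circle, and Govindan, von Schemde and von Stengel (2003) construct components of arbitrary index. These results do not concern rank.

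Two earlier results connect rank with dimension. Adsul, Garg, Mehta and Sohoni (2011) formulate a rank-$r$ game as an $r$-dimensional fixed point problem. Conversely, Mehta (2018) turns a piecewise linear fixed point problem in dimension $r$ into a game of rank $r+1$. Our construction builds on hers. It closes this gap of one, which an exact classification requires, and we prove that it preserves homotopy types and indices. (AGMSS also report a claim that rank-2 games are PPAD-hard. We have not seen that construction, and PPAD-hardness is not among our claims.)

Section 2 fixes notation. Section 3 derives the restrictions imposed by rank, and Section 4 gives the converse construction. They are combined in Section 5 into the classification, Theorem 10. Section 6 treats approximate equilibria of nondegenerate games. Section 7 gives components of exponential complexity. Section 8 classifies the local structure, and Section 9 concerns stability. Section 10 lists open questions.

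## 2. Games, polyhedra and the index

This section states our notation and the topological facts used throughout.

Vectors are columns, $\mathbf 1$ is the all-one vector, and $t^+=\max(0,t)$. The point of $[0,1]$ nearest to $t$ is $[t]=(1-(1-t)^+)^+$. We apply $[\,\cdot\,]$ to vectors componentwise. A *polyhedron* is a finite union of polytopes, so it is compact but need not be convex. Piecewise linear maps are continuous and have finitely many pieces. The symbol $\simeq$ denotes homotopy equivalence.

Let $X$ and $Y$ be the mixed strategy simplices of an $m\times n$ game $G=(A,B)$, and let $Z=X\times Y$. The total regret of the two players is

$$\ell(x,y)=\max_i(Ay)_i+\max_j(B^\top x)_j-x^\top(A+B)y\ \ge 0. \tag{1}$$

Like Kannan and Theobald (2010), we use it to measure approximation. The set of *$\varepsilon$-equilibria* is $E_\varepsilon(G)=\{z\in Z\mid \ell(z)\le\varepsilon\}$. The set $E(G)=E_0(G)$ of Nash equilibria is a nonempty polyhedron. We omit $G$ when it is clear. A game is *nondegenerate* if no mixed strategy has more pure best responses than it has pure strategies in its support.

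A compact semialgebraic subset of $\mathbb R^d$ is homeomorphic to a polyhedron in the same space $\mathbb R^d$ (Basu, Pollack and Roy, 2006, Theorem 5.43). The following is therefore a special case of the theorem of Smale (1957), combined with Whitehead's theorem.

**Lemma 1.** *A continuous surjection between compact semialgebraic sets that has convex fibers is a homotopy equivalence.*

In particular, the components of its domain are the preimages of the components of its range.

Let $\Pi$ be the nearest-point projection onto $Z$. For a continuous $F:Z\to\mathbb R^{m+n}$, say that $z\in Z$ *solves* $F$ if

$$(z'-z)^\top F(z)\le0\qquad\text{for all }z'\in Z. \tag{2}$$

Equivalently, $z$ is a fixed point of $z\mapsto\Pi(z+F(z))$. For $F(x,y)=(Ay,B^\top x)$ the solutions are the Nash equilibria (Gül, Pearce and Stacchetti, 1993). The *index* of an equilibrium component is its fixed point index for this map. It agrees with the other usual definitions (see Demichelis and Germano, 2000).

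We use the additivity, homotopy invariance and commutativity of the fixed point index (Dold, 1972, Section VII.5). The indices of all components sum to one. For a map $f:\mathbb R^r\to\mathbb R^r$ without fixed points on the boundary of a bounded open set $O$, the index $\operatorname{ind}(f,O)$ is the degree of $\mathrm{id}-f$ on $O$ over $0$.

## 3. Projecting to $r$ dimensions

In this section we show that the homotopy type and the indices of the equilibrium set can be read off in $\mathbb R^r$.

Let $r\ge1$, and let the game have rank at most $r$. Write $A+B=UV^\top$ with $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{n\times r}$, and let $\pi(x,y)=U^\top x$. For $\lambda\in\mathbb R^r$, let $G_\lambda$ be the zero-sum game with payoff matrix $A-\mathbf 1\lambda^\top V^\top$ for player 1. Define

$$\Phi(\lambda)=\{U^\top x\mid x\text{ is a maxmin strategy in }G_\lambda\}.$$

This correspondence is bounded, has a closed graph, and has nonempty convex values. The next lemma is Lemma 6 of AGMSS, applied to all $r$ parameters at once.

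**Lemma 2.** *A pair $z\in Z$ belongs to $E$ if and only if it is an equilibrium of $G_{\pi(z)}$. Hence $\pi(E)=\{\lambda\mid\lambda\in\Phi(\lambda)\}$.*

*Proof.* Let $z=(x,y)$ and $\lambda=U^\top x$. In both games, player 2's payoff vector against $x$ is $-A^\top x+V\lambda$. Player 1's payoff vectors against $y$ differ by a multiple of $\mathbf 1$. So the best responses agree. ∎

**Theorem 3.** *For a game of rank at most $r$ and any $\varepsilon\ge0$, the map $\pi:E_\varepsilon\to\pi(E_\varepsilon)$ is a homotopy equivalence. Hence $E_\varepsilon$ is homotopy equivalent to a polyhedron in $\mathbb R^r$.*

*Proof.* On the convex set $Z\cap\pi^{-1}(\lambda)$ we have $x^\top(A+B)y=\lambda^\top V^\top y$, which is linear. So $\ell$ is convex on this set, and the fibers of $\pi$ in $E_\varepsilon$ are convex. Both $E_\varepsilon$ and its image are compact and semialgebraic, so Lemma 1 applies. ∎

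Every $n\times n$ game has the same equilibria as some game of rank at most $n-1$ (Theobald, 2009). This bound cannot be lowered, even with extra strategies and a continuous encoding of the equilibria.

**Corollary 4.** *Let $G=(-I,-I)$, where $I$ is the $n\times n$ identity matrix and $n\ge3$. Let $G'$ be a game of any size with continuous maps $E(G)\to E(G')\to E(G)$ whose composition is the identity. Then $G'$ has rank at least $n-1$.*

*Proof.* The equilibria of $G$ are the pair of uniform strategies and the pairs with disjoint supports. The map $(x,y)\mapsto x-y$ takes the latter homeomorphically onto the $(n-2)$-sphere $\{\xi\mid\mathbf 1^\top\xi=0,\ \|\xi\|_1=2\}$. Hence $H_{n-2}(E(G'))\ne0$. This homology group vanishes for polyhedra in $\mathbb R^{n-2}$, so the claim follows from Theorem 3. ∎

To transfer indices, we approximate $\Phi$ by functions.

**Lemma 5.** *There are continuous maps $f_\eta:\mathbb R^r\to\pi(Z)$, for $\eta>0$, with the following properties.*

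*(a) If $\eta_k\to0$ and $\lambda_k\to\lambda$, then every limit point of $f_{\eta_k}(\lambda_k)$ belongs to $\Phi(\lambda)$.*

*(b) Let $C$ be an equilibrium component, and let $O$ be a bounded open neighborhood of $\pi(C)$ whose closure contains no other point of $\pi(E)$. Then $C$ has index $\operatorname{ind}(f_\eta,O)$ for all small $\eta$.*

*Proof.* For $z=(x,y)$, let

$$F_{\lambda,\eta}(z)=(Ay,\,-A^\top x+V\lambda)-\eta z.$$

By Brouwer's theorem, $F_{\lambda,\eta}$ has a solution $z^*$. The linear map $(x,y)\mapsto(Ay,-A^\top x)$ is skew-symmetric, so for all $z\in Z$,

$$(z^*-z)^\top F_{\lambda,\eta}(z)=(z^*-z)^\top F_{\lambda,\eta}(z^*)+\eta\|z^*-z\|^2\ \ge\ \eta\|z^*-z\|^2. \tag{3}$$

By (2) and (3), the solution is unique. Call it $\zeta_\eta(\lambda)$. The map $\zeta_\eta$ has a closed graph and takes values in the compact set $Z$, so it is continuous. Let $f_\eta=\pi\circ\zeta_\eta$. Limit points of $\zeta_{\eta_k}(\lambda_k)$ solve $F_{\lambda,0}$, which means that they are equilibria of $G_\lambda$. This proves (a).

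Let $W=Z\cap\pi^{-1}(O)$. The index of $C$ is the index on $W$ of the fixed point map associated with $z\mapsto F_{\pi(z),0}(z)=(Ay,B^\top x)$. The boundary of $W$ in $Z$ is compact and contains no equilibrium. So for small $\eta$ we may use $F_{\pi(z),\eta}(z)$ instead. Now consider, for $0\le t\le1$,

$$H_t(z)=(1-t)F_{\pi(z),\eta}(z)+t(z^*-z),\qquad\text{where }z^*=\zeta_\eta(\pi(z)).$$

By (3), $(z^*-z)^\top H_t(z)>0$ unless $z=z^*$. If $z=z^*$, then $z$ solves $H_t$. So the solutions of $H_t$ do not depend on $t$, and neither does the index on $W$. For $t=1$ the fixed point map is $\zeta_\eta\circ\pi$. By commutativity, its index on $W$ equals that of $\pi\circ\zeta_\eta$ on $O$. ∎

## 4. From piecewise linear maps to games

This section gives a converse to Lemma 2. Every piecewise linear map from $\mathbb R^r$ to the cube $Q=[0,1]^r$ occurs as $\Phi$, on the relevant range of parameters, for a game of rank at most $r$.

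**Definition 6.** A *circuit* with input $\lambda\in\mathbb R^r$ and $k\ge r$ gates is a system

$$w_i=\bigl(g_i(w)+b_i^\top\lambda\bigr)^+\qquad(1\le i\le k),$$

where $b_i\in\mathbb R^r$ and $g_i$ is an affine function of $w_1,\dots,w_{i-1}$. Its unique solution is denoted by $w(\lambda)$. The circuit *computes* the map given by the last $r$ coordinates of $w(\lambda)$.

Affine operations need no gates. An absolute value, or a maximum or minimum of two terms, needs one gate. Every piecewise linear function on $\mathbb R^r$ is a maximum of minima of affine functions (Ovchinnikov, 2002). Hence every piecewise linear $f:\mathbb R^r\to Q$ is computed by a circuit.

Mehta (2018) evaluates a circuit by a linear program whose costs give priority to earlier gates. We use this idea with the constraints replaced by an exact penalty. Let $L$ bound the absolute values of the coefficients of the $g_i$. Let

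$$c_i=(1+2L)^{k-i},\qquad M=2\sum_{i=1}^k c_i,\qquad p(\lambda,w)=\max_j\bigl(g_j(w)+b_j^\top\lambda-w_j\bigr)^+ .$$

Note that $p(\lambda,w(\lambda))=0$.

**Lemma 7.** *For all $\lambda\in\mathbb R^r$ and all $w\ge0$,*

$$c^\top w+Mp(\lambda,w)\ \ge\ c^\top w(\lambda)+\|w-w(\lambda)\|_1 .$$

*Proof.* Let $d=w-w(\lambda)$ and $p=p(\lambda,w)$. Then

$$w_i\ \ge\ \bigl(g_i(w)+b_i^\top\lambda\bigr)^+-p\ \ge\ w_i(\lambda)-L\sum_{j<i}|d_j|-p.$$

This bounds the negative part of $d_i$, so $d_i\ge|d_i|-2p-2L\sum_{j<i}|d_j|$. Multiply by $c_i$ and sum over $i$. Since $c_j-2L\sum_{i>j}c_i=1$, the result is $c^\top d\ge\|d\|_1-Mp$. ∎

In the game below, player 1 proposes the gate values, and player 2 may select a gate at which to impose the penalty. Player 1's mixed strategy consists of barycentric coordinates in a fixed simplex. The gate values are then linear in his strategy, so no rank is spent on normalization.

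**Theorem 8.** *Let $f:\mathbb R^r\to Q$ be computed by a circuit with $k$ gates. Then there is a $(k+1)\times(k+1)$ game, zero-sum outside $r$ rows and hence of rank at most $r$, for which $\pi$ is a homotopy equivalence from $E$ onto the fixed point set of $f$. The index of each equilibrium component equals the fixed point index of its image.*

*Proof.* Let $Q'=[-1,2r]^r$. Choose $R>0$ so that $\sum_{i\le k-r}w_i(\lambda)\le R/2$ for all $\lambda\in Q'$. Let $R_i=R$ for $i\le k-r$, and $R_i=2r$ for the last $r$ gates. Let $\Delta\subset\mathbb R^k$ be the simplex with vertices $v^0=0$ and $v^i=R_ie_i$, where $e_i$ is the $i$th unit vector. For $\lambda\in Q'$ we have $\sum_i w_i(\lambda)/R_i\le\frac12+\frac12$, so $w(\lambda)\in\Delta$.

Number the rows and columns $0,\dots,k$, and let

$$A_{i0}=-c^\top v^i,\qquad A_{ij}=-c^\top v^i-M\bigl(g_j(v^i)-v^i_j\bigr)\quad(j\ge1).$$

Row $i$ of $U$ consists of the last $r$ coordinates of $v^i$. Row $0$ of $V$ is zero, and row $j\ge1$ is $Mb_j^\top$. Let $B=-A+UV^\top$. Only $r$ rows of $U$ are nonzero, and $\pi(Z)\subseteq Q'$.

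Identify $x\in X$ with $w=\sum_i x_iv^i\in\Delta$. The payoff that $x$ guarantees in $G_\lambda$ is $-c^\top w-Mp(\lambda,w)$. For $\lambda\in Q'$, Lemma 7 shows that $w(\lambda)$ is the unique maxmin strategy. Hence

$$\Phi(\lambda)=\{f(\lambda)\}\qquad(\lambda\in Q').$$

By Lemma 2, $\pi(E)$ is the fixed point set of $f$, and Theorem 3 gives the homotopy equivalence.

By Lemma 5(a) and compactness, $f_\eta\to f$ uniformly on $Q'$. The fixed points of $f$ lie in the interior of $Q'$, so we can take $O\subset Q'$ in Lemma 5(b). Then $\operatorname{ind}(f_\eta,O)=\operatorname{ind}(f,O)$ for small $\eta$. ∎

## 5. Classification of equilibrium components

It remains to find maps with prescribed fixed points and indices. We first place the indices at single points. We then limit the displacement by the distance to the desired fixed point set, a device that goes back to Robbins (1967).

**Lemma 9.** *Let $K$ be a polyhedron in the interior of $Q$ with components $K_1,\dots,K_s$, and let $d_1,\dots,d_s$ be integers with sum one. If $r=1$, assume that the nonzero $d_i$, read from left to right, are $1,-1,1,\dots,-1,1$. Then some piecewise linear $f:\mathbb R^r\to Q$ has fixed point set $K$ and index $d_i$ at $K_i$ for each $i$.*

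*Proof.* Choose $p_i\in K_i$. We first construct a piecewise linear $h:Q\to\mathbb R^r$ whose zeros are $p_1,\dots,p_s$, with local degrees $d_1,\dots,d_s$, such that

$$h_j(\lambda)<0\ \text{ if }\lambda_j=0,\qquad h_j(\lambda)>0\ \text{ if }\lambda_j=1. \tag{4}$$

For $r=1$, let $h$ be negative at $0$, vanish exactly at the $p_i$, and change sign at $p_i$ if and only if $d_i\neq0$.

For $r\ge2$, choose disjoint closed cubes $D_i$ centered at $p_i$ in the interior of $Q$. Let $h(\lambda)=\lambda-p_1$ on $\partial Q$. On $\partial D_i$, let $h$ be a piecewise linear map of degree $d_i$ into $\mathbb R^r\setminus\{0\}$. Removing the interiors of the $D_i$ from $Q$ leaves a compact connected oriented manifold $W$. The degree of $h$ on $\partial W$ is $1-\sum_i d_i=0$, so by Hopf's extension theorem (Hirsch, 1976, Section 5.1) $h$ extends continuously to $W$ without zeros. Linear interpolation on a fine triangulation, chosen so that $h$ is affine on each boundary simplex, makes this extension piecewise linear and keeps it nonzero. Finally, set $h(p_i)=0$ and extend linearly along the segments from $p_i$ to $\partial D_i$.

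Let $\delta(\lambda)$ be the distance from $\lambda$ to $K$ in the maximum norm, which is a piecewise linear function. For $\lambda\in Q$, define

$$f_j(\lambda)=\bigl[\lambda_j-\max\bigl(-\delta(\lambda),\min(\delta(\lambda),h_j(\lambda))\bigr)\bigr], \tag{5}$$

and let $f(\lambda)=f([\lambda])$ outside $Q$. Every point of $K$ is fixed. For $\lambda\in Q\setminus K$, condition (4) shows that $\lambda_j-f_j(\lambda)$ has the same sign as $h_j(\lambda)$ for every $j$. So the linear homotopy between $\mathrm{id}-f$ and $h$ has no zero in $Q\setminus K$. Hence $f$ has no other fixed points, and its index at $K_i$ is $d_i$. ∎

**Theorem 10.** *Let $r\ge1$, let $K_1,\dots,K_s$ be nonempty connected polyhedra, and let $d_1,\dots,d_s$ be integers. There is a game of rank at most $r$ with exactly $s$ equilibrium components $C_1,\dots,C_s$, where $C_i\simeq K_i$ and $C_i$ has index $d_i$, if and only if*

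*(a) each $K_i$ is homotopy equivalent to a polyhedron in $\mathbb R^r$,*

*(b) $d_1+\dots+d_s=1$, and*

*(c) $r\ge2$, or $d_i\in\{-1,0,1\}$ for all $i$.*

*Proof.* Condition (a) is necessary by Theorem 3, and (b) holds in every game. For $r=1$, the set $\pi(C_i)$ is a point or a closed interval, so $O$ in Lemma 5(b) can be an open interval. A real function on an interval has degree $-1$, $0$ or $1$. This gives (c).

Conversely, scale and translate the polyhedra given by (a) so that they are disjoint and lie in the interior of $Q$. For $r=1$, conditions (b) and (c) allow us to order them as Lemma 9 requires. Now apply Lemma 9 and Theorem 8. ∎

At rank 1, all components are therefore contractible. This is implicit in Theorem 20 of AGMSS. At rank 2 they have the homotopy types of arbitrary connected finite graphs. At rank 3 every closed orientable surface occurs, but by Alexander duality the homology has no torsion. The $k$-sphere first occurs at rank $k+1$.

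For rank 4 we use a theorem of Stallings: every finite $k$-dimensional complex is homotopy equivalent to a polyhedron in $\mathbb R^{2k}$ (see Dranišnikov and Repovš, 1993).

**Corollary 11.** *Every finitely presented group is the fundamental group of the connected equilibrium set of some game of rank at most 4. For rational games, whether a given equilibrium component is simply connected is decidable for rank at most 3. It is undecidable for rank at most 4, even for games with only one component.*

*Proof.* The first claim follows from Theorem 10 and Stallings' theorem, applied to the two-dimensional complex of a presentation.

This construction can be made effective. The polyhedron may be taken to be a simplicial complex with rational vertices in the interior of $Q$. Given a presentation, enumerate all such connected complexes together with all finite sequences of Tietze transformations. Stop when a sequence turns the edge-path presentation of a complex $K$ into the given one. This search terminates. In (5), take $h(\lambda)=\lambda-p_1$ for a vertex $p_1$ of $K$. The distance to each simplex of $K$ is a maximum of rational affine functions, which Fourier–Motzkin elimination computes. So we obtain a rational circuit, and from Theorem 8 a rational game. Triviality of finitely presented groups is undecidable by the Adian–Rabin theorem (Rabin, 1958), which proves the last claim.

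For rank at most 3, a component is homotopy equivalent to a connected polyhedron in $\mathbb R^3$. It is therefore homotopy equivalent to a regular neighborhood $W$ of that polyhedron, a compact connected 3-manifold in $S^3$. Suppose $H_1(W)=0$. Duality gives $b_1(\partial W)\le2b_1(W)=0$ for the first Betti numbers, so $\partial W$ consists of spheres. By Alexander's theorem, each of them bounds a ball on both sides. So $W$ is $S^3$ with disjoint balls removed, and is simply connected. It therefore suffices to triangulate the component and compute $H_1$. ∎

## 6. Approximate equilibria of nondegenerate games

A nondegenerate game has finitely many equilibria, so the games above are in general degenerate. In this section we show that their topology survives perturbation if we pass to $\varepsilon$-equilibria. Milionis, Papadimitriou, Piliouras and Spendlove (2023) used a similar persistence for the circle of Kohlberg and Mertens.

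**Lemma 12.** *For every game $G$ and every sufficiently small $\varepsilon>0$, all games $G'$ in some neighborhood of $G$, which depends on $\varepsilon$, satisfy $E_\varepsilon(G')\simeq E(G)$.*

*Proof.* By (1), $\ell$ is the maximum of the quadratic functions

$$q_{ij}(x,y)=(Ay)_i+(B^\top x)_j-x^\top(A+B)y.$$

Call $z$ *regular* if, for some $\hat z\in Z$, every $q_{ij}$ that attains the maximum at $z$ has a negative derivative at $z$ in direction $\hat z-z$. Otherwise call $z$ *critical*.

Partition $Z$ according to the supports and the pure best responses of both players. This gives finitely many relatively open convex cells. On each cell, the maximizing $q_{ij}$ are the same throughout and all coincide with $\ell$. At a critical point, the derivative of $\ell$ along its cell therefore vanishes. A quadratic function has equal values at any two such points of a cell. So $\ell$ has finitely many critical values.

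For a nonnegative continuous semialgebraic function on a compact semialgebraic set, all sufficiently low sublevel sets are homotopy equivalent to the zero set (Durfee, 1983). So for small $\varepsilon$ we have $E_{2\varepsilon}(G)\simeq E(G)$, and all points of the compact set $D=\{z\mid\varepsilon/2\le\ell(z)\le2\varepsilon\}$ are regular.

A choice of $\hat z$ that works at $z$ also works at nearby points and for nearby games, with derivatives bounded away from zero. Cover $D$ by finitely many such neighborhoods, with points $\hat z_a$. Choose nonnegative Lipschitz functions $\varphi_a$, supported in these neighborhoods, whose sum is at least one on $D$. The vector field $\sum_a\varphi_a(z)(\hat z_a-z)$ defines a forward flow on the convex set $Z$. For $G'$ near $G$, with total regret $\ell'$, both $\ell$ and $\ell'$ decrease along this flow in $D$ at a rate bounded away from zero.

We may also assume $|\ell-\ell'|<\varepsilon/2$. Then $E_\varepsilon(G')\subseteq E_{2\varepsilon}(G)$, the difference of these two sets lies in $D$, and the level set $\{\ell'=\varepsilon\}$ lies in the interior of $D$ relative to $Z$. So each point of $E_{2\varepsilon}(G)$ flows within that set until it reaches $E_\varepsilon(G')$. The arrival time is continuous, because $\ell'$ crosses the level $\varepsilon$ strictly. Stopping the flow on arrival gives a deformation retraction of $E_{2\varepsilon}(G)$ onto $E_\varepsilon(G')$. ∎

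**Theorem 13.** *Let $r\ge1$. A nonempty polyhedron $K$ is homotopy equivalent to a polyhedron in $\mathbb R^r$ if and only if $K\simeq E_\varepsilon(G)$ for some $\varepsilon>0$ and some nondegenerate game $G$ of rank at most $r$. In that case, $G$ and $\varepsilon$ can be chosen so that $K\simeq E_\varepsilon(G')$ for all $G'$ near $G$.*

*Proof.* One direction is Theorem 3. For the other, apply Lemma 12 to a game $(A,B)$ from Theorem 10. The game $(A+\Gamma,B-\Gamma)$ has the same rank, and it is nondegenerate for almost every matrix $\Gamma$. Choose such a $\Gamma$ small enough. ∎

## 7. Components of exponential complexity

AGMSS construct $n\times n$ games of rank 1 with $2^n-1$ equilibria. At higher rank, a single component can be exponentially complicated. We use iterated folding maps, as in the study of deep neural networks (Telgarsky, 2016).

**Theorem 14.** *(a) For $r\ge1$ and $n\ge5r$, some $n\times n$ game of rank at most $r$ has an equilibrium set that is homotopy equivalent to a wedge of $2^{n-5r}$ spheres of dimension $r-1$.*

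*(b) For $k\ge1$, some $(4k+5)\times(4k+5)$ game of rank 2 has a convex equilibrium component of index $2^k$.*

*Proof.* (a) Let $k=n-5r+1$ and $T(t)=1-|2t-1|$. The iterate $T^k$ maps $[0,1]$ to itself and vanishes there exactly at the multiples of $2^{1-k}$. With $\mu=[\lambda]$, let

$$\delta(\mu)=\min\{T^k(\mu_1),\,\mu_2,\,1-\mu_2,\dots,\mu_r,\,1-\mu_r\},\qquad f_j(\lambda)=(\mu_j-\delta(\mu))^+.$$

Since $\delta(0)=0$, the fixed points of $f$ are the zeros of $\delta$ in $Q$. They form the union of the boundaries of $2^{k-1}$ boxes in a row, which has the stated homotopy type. The circuit has $2r+k+(2r-2)+r=n-1$ gates. Apply Theorem 8.

(b) The components of

$$q(s,t)=\bigl(|s|-|t|,\ |s+t|-|s-t|\bigr)$$

have the same signs as those of the complex square $(s^2-t^2,2st)$. So $q$ vanishes only at $0$, with local degree 2, and its iterate $q^k$ has local degree $2^k$. Let $\bar\lambda=(\frac12,\frac12)$ and $f(\lambda)=[\lambda-q^k(\lambda-\bar\lambda)]$. This needs $4k+4$ gates, and $\bar\lambda$ is an isolated fixed point of index $2^k$. In the game of Theorem 8, the corresponding component is a single fiber of $\pi$ in $E$, so it is convex. The rank is exactly 2 by Theorem 10(c). ∎

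## 8. The local structure of equilibrium sets

In this section we show that the local structure of $E$ is more restricted than its global structure.

Near any of its points, a polyhedron is a cone. The *link* of the point is the intersection of the polyhedron with a small sphere around it. We write $\Sigma$ for suspension, where $\Sigma\emptyset$ consists of two points.

**Theorem 15.** *Let $r\ge1$. Up to homotopy, the links that occur in equilibrium sets of games of rank at most $r$ are exactly the empty set, a point, and the spaces $\Sigma^kK$, where $k\ge1$ and $K$ is a possibly empty polyhedron in the boundary of $[-1,1]^{r-1}$. (For $r=1$ this boundary is empty.)*

*Proof.* Let $(x,y)\in E$, and consider the polytopes

$$S=\{x'\mid(x',y)\in E\},\qquad T=\{y'\mid(x,y')\in E\}.$$

Near $(x,y)$, supports can only grow and sets of pure best responses can only shrink. Hence all nearby equilibria lie in $S\times T$. For $(x',y')\in S\times T$, equation (1) gives

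$$\ell(x',y')=\ell(x',y')-\ell(x',y)-\ell(x,y')+\ell(x,y)=\beta(x'-x,\,y'-y),$$

where $\beta(\xi,\upsilon)=-\xi^\top UV^\top\upsilon$. Let $N_1$ and $N_2$ be the convex cones generated by $S-x$ and $T-y$. Then $\beta\ge0$ on $N_1\times N_2$, and the local cone of $E$ at $(x,y)$ is the zero set of $\beta$ in $N_1\times N_2$.

Write each $N_i$ as the direct sum of a linear space and a pointed cone $N_i'$. Since $\beta$ is bilinear and nonnegative on $N_1\times N_2$, it vanishes there whenever one argument lies in the linear part. So the local cone is $\mathbb R^a\times N'$ for some $a\ge0$, where $N'$ is the zero set of $\beta$ in $N_1'\times N_2'$. Its link is the $a$-fold suspension of the link of $N'$.

If $N_1'$ or $N_2'$ is $\{0\}$, then $N'$ is a pointed convex cone. Its link is empty or contractible, and the claim holds.

Otherwise, let the polytopes $P_1$ and $P_2$ be cross-sections of $N_1'$ and $N_2'$, and let

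$$D=\{(p,q)\in P_1\times P_2\mid\beta(p,q)=0\}.$$

The link of $N'$ is homeomorphic to the set of points $((1-t)p,tq)$ with $p\in P_1$, $q\in P_2$, $0\le t\le1$ and $t(1-t)\beta(p,q)=0$. This is the cylinder $D\times[0,1]$ with its ends attached to $P_1$ and $P_2$. Collapsing each of these two convex sets to a point shows that the link is homotopy equivalent to $\Sigma D$.

If $\beta(p,\cdot)$ vanishes on $P_2$ for some $p\in P_1$, then $D$ projects onto $P_2$ with convex fibers. By Lemma 1, $D$ is contractible, and so is the link. The same holds with the players exchanged.

In the remaining case, take $q_0$ in the relative interior of $P_2$. Then $\beta(p,q_0)>0$ for all $p\in P_1$. The projective map $\gamma(p)=U^\top p/\beta(p,q_0)$ takes $P_1$ onto a polytope $P$ in the hyperplane $\{\lambda\in\mathbb R^r\mid\lambda^\top V^\top q_0=-1\}$. Consider the map $(p,q)\mapsto\gamma(p)$ on $D$. Its fiber over $\lambda$ is the convex set

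$$\gamma^{-1}(\lambda)\times\{q\in P_2\mid\lambda^\top V^\top q=0\}.$$

Its image $K$ is the union, over $q\in P_2$, of the faces $\{\lambda\in P\mid\lambda^\top V^\top q=0\}$ of $P$. None of these faces is all of $P$, because no $\beta(\cdot,q)$ vanishes on $P_1$. So $D\simeq K$ by Lemma 1, and $K$ lies in the relative boundary of a polytope of dimension at most $r-1$. That boundary embeds piecewise linearly in the boundary of $[-1,1]^{r-1}$. The link of $(x,y)$ is homotopy equivalent to $\Sigma^{a+1}K$, as claimed.

For the converse, games with all payoffs zero and one column give the empty link, a point, and the spheres $\Sigma^k\emptyset$. Let $K\ne\emptyset$. Choose finitely many linear forms $h_\nu$ on $\mathbb R^{r-1}$, including the coordinates, so that the cone over $K$ is a union of closed cones of their hyperplane arrangement. The proper faces of the polytope $P=\{\lambda\mid\sum_\nu|h_\nu(\lambda)|\le1\}$ are the intersections of $\partial P$ with these cones. So radial projection maps $K$ homeomorphically onto a union of faces $F_1,\dots,F_n$ of $P$.

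We encode these faces by an incidence matrix, in the manner of Dowker (1952). Let $v^1,\dots,v^m$ be the vertices of $P$. Let $g_j$ be an affine function that is nonnegative on $P$ and vanishes there exactly on $F_j$. The nonnegative matrix with entries $g_j(v^i)$ has rank at most $r$. Append $k$ zero rows and one zero column to obtain a matrix $W$, and consider the game $(-W,-W)$. Its total regret is $\ell(x',y')=2x'^\top Wy'$.

Let $x$ be uniform on the appended rows, and let $y$ be the appended column. In the analysis above we then have $S=X$, $T=Y$ and $a=k-1$. The polytopes $P_1$ and $P_2$ can be identified with the simplices on the original rows and columns. The map $(p,q)\mapsto\sum_ip_iv^i$ takes $D$ onto $F_1\cup\dots\cup F_n$ with convex fibers. So $D\simeq K$, and the link of $(x,y)$ is homotopy equivalent to $\Sigma^kK$. ∎

For example, three sheets can meet along a line at rank 3, but not at rank 2. The theorem also shows that the universality theorem of Balkenborg and Vermeulen (2019) fails for two players, and that Theorem 10 does not hold with homeomorphism in place of homotopy equivalence.

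**Corollary 16.** *No equilibrium component of a bimatrix game is homeomorphic to a graph that has a vertex of degree three or more.*

*Proof.* A suspension has at most two components, so by Theorem 15 every link in $E$ has at most two components. The group $H_1(E,E\setminus\{z\})$ is the reduced $H_0$ of the link of $z$, so it has rank at most one. This group is a topological invariant, and at a vertex of degree $d$ it has rank $d-1$. ∎

## 9. Stability under sum-preserving perturbations

Call a component $C$ *stable* if, for every neighborhood of $C$, all games sufficiently close to $(A,B)$ have an equilibrium in that neighborhood. Call it *sum-stable* if this is required only of games of the form $(A+\Gamma,B-\Gamma)$. AGMSS (Section 9) propose the second concept in connection with their structure theorem. A component of nonzero index is stable, by homotopy invariance, and a stable component is sum-stable. In general, a stable component may have index zero (Hauk and Hurkens, 2002).

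We show that stability and sum-stability first differ at rank 2.

**Theorem 17.** *For an equilibrium component of a game of rank at most 1, the following are equivalent: it has nonzero index; it is stable; it is sum-stable.*

*Proof.* Let $A+B=ab^\top$, and let $C$ have index zero. We must show that $C$ is not sum-stable.

Take an open interval $O$ as in Lemma 5(b). The set $\overline O\setminus\pi(C)$ consists of two intervals, and $\lambda\notin\Phi(\lambda)$ on both. Since $\Phi$ is bounded and has convex values and a closed graph, on each of these intervals $\Phi(\lambda)$ lies always above $\lambda$ or always below it. By Lemma 5, index zero means that the side is the same for both intervals.

Suppose it is above. Since $\lambda\in\Phi(\lambda)$ on $\pi(C)$, we have

$$\max\Phi(\mu)\ge\mu\qquad(\mu\in\overline O). \tag{6}$$

For $\eta>0$, let $\Gamma=\eta(a\mathbf 1^\top-\mathbf 1b^\top)$. Let $(x',y')$ be an equilibrium of $(A+\Gamma,B-\Gamma)$, and let $\mu=a^\top x'+\eta$. Let $\psi(x)$ be the payoff that $x$ guarantees in the unperturbed game $G_\mu$. By Lemma 2, applied to the perturbed game, $x'$ maximizes $\psi(x)+\eta\,a^\top x$. Hence $a^\top x'\ge a^\top x$ for every maximizer $x$ of $\psi$. That is, $\mu-\eta\ge\max\Phi(\mu)$.

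By (6), $\mu\notin\overline O$. So for all small $\eta$, the perturbed game has no equilibrium in a fixed neighborhood of $C$. If the side is below, use $\eta<0$ and $\min\Phi$ in the same way. ∎

The next example uses a duplicated outside option to remove a component, as in Hauk and Hurkens (2002); see also Govindan and Wilson (2005). The additional observation is that a sum-preserving perturbation of the duplicates presents player 1 with a concave function. The gradient of a concave function cannot turn often enough to remove the component.

**Theorem 18.** *There is a $3\times45$ game of rank 2 with a convex equilibrium component that is sum-stable but not stable.*

*Proof.* Identify player 1's mixed strategies with the points $x=(s,t)$ of the triangle $\Delta$ with vertices $(0,100)$ and $(\pm100,-100)$. Each column of a payoff matrix is then an affine function of $x$. Let

$$h_i(s)=2is-i^2=s^2-(s-i)^2,\qquad e(s)=\bigl(\cos\tfrac{\pi s}2,\ \sin\tfrac{\pi s}2\bigr).$$

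The columns are the pairs $(i,\sigma)$ with $i\in\{-7,\dots,7\}$ and $\sigma\in\{-1,0,1\}$. Player 2 receives

$$\beta_{i0}(x)=0,\qquad \beta_{i\sigma}(x)=h_i(s)+\sigma t-49\quad(\sigma=\pm1),$$

and player 1 receives $|\sigma|\,e(i)^\top x-\beta_{i\sigma}(0)$. In each column the sum of the payoffs is linear in $x\in\mathbb R^2$, so the rank is at most 2. Once the other claims are proved, Theorem 17 shows that it is exactly 2.

By the *gradient* of a column we mean that of player 1's payoff. In this game and in its perturbations, an interior point $x$ of $\Delta$ is an equilibrium strategy if and only if $0$ is a convex combination of the gradients of the best responses to $x$. The weights are player 2's equilibrium strategy.

*The component.* For each $s$, the maximum of $h_i(s)$ is attained by one index $i$ or by two consecutive ones. The vectors $e(i)$ and $e(i+1)$ are linearly independent. So an equilibrium with $x$ in the interior of $\Delta$ uses only columns $(i,0)$. These are best responses exactly when $x$ belongs to

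$$S=\{(s,t)\mid\max_ih_i(s)+|t|\le49\}.$$

This polygon lies in $[-7,7]\times[-49,49]$, which is in the interior of $\Delta$. Let $C$ be the product of $S$ with the set of mixtures of the columns $(i,0)$. Then $C$ is compact, convex and open in $E$, so it is a component.

*$C$ is not stable.* Change the payoffs in column $(i,0)$ to $\eta\,e(i)^\top x$ for player 1 and $\eta\,h_i(s)$ for player 2, where $\eta>0$. Now every best response $(i,\sigma)$ maximizes $h_i(s)$, and its gradient is a positive multiple of $e(i)$. So no interior point of $\Delta$ is an equilibrium strategy.

*$C$ is sum-stable.* Add affine functions $\gamma_{i\sigma}$ with small coefficients to player 1's payoffs, and subtract them from player 2's. Let $g=\min_i\gamma_{i0}$. For $s\in[-6,6]$, define $\tau(s)$ as the solution $t$ of

$$\max_i(\beta_{i1}-\gamma_{i1})(s,t)+g(s,t)=0.$$

For small perturbations, the left side increases in $t$ with slope at least $\frac12$. So $\tau$ is well defined and continuous. As the perturbation tends to zero, $\tau(s)$ converges uniformly to $49-\max_ih_i(s)\ge13$. Hence the curve $x(s)=(s,\tau(s))$ approaches $S$, and for small perturbations the following hold at each $x(s)$:

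- no column $(i,-1)$ is a best response;
- some column $(i,1)$ with $|s-i|\le\frac23$ is a best response, and its gradient has positive inner product with $e(s)$;
- every column $(i,0)$ with $\gamma_{i0}(x(s))=g(x(s))$ is a best response.

We claim that some $x(s)$ is an equilibrium strategy. Suppose not. Then for each $s$, some vector has positive inner product with the gradients of all best responses to $x(s)$. The same vector works near $s$, so a partition of unity gives a continuous choice $v(s)$. By the second property, $v(s)$ never points in the direction opposite to $e(s)$.

By the third property, $g$ increases strictly from $x(s)$ in direction $v(s)$. So a maximizer $x^*$ of $g$ on $\Delta$ satisfies $g(x^*)>g(x(s))$ for all $s$. For a column $(i,0)$ as in the third property,

$$\nabla\gamma_{i0}^\top\bigl(x^*-x(s)\bigr)=\gamma_{i0}(x^*)-g(x(s))\ \ge\ g(x^*)-g(x(s))>0.$$

Hence $v(s)$ never points in the direction opposite to $x^*-x(s)$ either.

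If two continuous nonzero vector functions on an interval are never opposite, then their net turning angles differ by less than $2\pi$. On $[-6,6]$, the vector $e(s)$ turns by $6\pi$. So $x^*-x(s)$ turns by more than $2\pi$, and is therefore vertical at least twice. But its first coordinate vanishes for at most one $s$. This contradiction proves the claim.

As the perturbation tends to zero, every limit point of the equilibria just found is an equilibrium of the original game with $x\in S$. It therefore belongs to $C$. So $C$ is sum-stable. ∎

## 10. Conclusions

Three properties of rank-1 games fail at rank 2: components are contractible, their indices are at most one in absolute value, and sum-preserving perturbations suffice to test stability. What holds at every rank $r$ is that the equilibrium set has the homotopy type of a polyhedron in $\mathbb R^r$, and by Theorem 10 this cannot be strengthened.

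We have not classified equilibrium sets up to homeomorphism. Theorem 15 gives local obstructions, but none for manifolds. Is every closed piecewise linear manifold homeomorphic to an equilibrium component of a bimatrix game, and what rank does this need?

Our construction minimizes the rank, but not the number of strategies. It is open how many more strategies a homotopy type may need at its least rank than in a game of unrestricted rank.

Finally, Theorem 18 shows that from rank 2 on, sum-stability is equivalent neither to stability nor to having nonzero index. It would be useful to have a geometric characterization of sum-stable components.
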